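# Beyond Half the Neighbors: A Nearly Tight Lower Bound on Directly Compared Fingerprints for KNN Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—GoldFinger builds K-Nearest-Neighbor (KNN) graphs by turning profiles into bit arrays and ranking users by the Jaccard index of these arrays. We bound how much a better encoder could shorten them. We study random datasets of $n$ users in which neighbors share about a fraction $\tau$ of their items, with $\tau$ below a constant and $n$ above a fixed power of $1/\tau$. If fingerprints are ranked by Jaccard index, cosine, inner product or Euclidean distance, then any constant recall or KNN quality above $1/2$ requires $\Omega(\tau^{-2}\log n/\log(1/\tau))$ coordinates. This holds for nonlinear encoders with real outputs of unlimited precision, even when they are trained on the dataset, provided that the trained model has $n^{1-\Omega(1)}$ bits. A single hash fingerprint of $O(\tau^{-2}\log n)$ bits finds the exact graph, so at most a factor $O(\log(1/\tau))$ can be gained. The threshold $1/2$ cannot be lowered: over large item universes, real vectors of dimension $O(\tau^{-2})$ ranked by inner product reach any expected recall below $1/2$.

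**Index Terms**—KNN graphs, fingerprint, lower bound, dimension reduction

## 1 Introduction

Building a KNN graph takes many similarity computations. GoldFinger, due to Guerraoui et al. [1], makes each of them cheap. It hashes a profile into a bit array, called a *Single Hash Fingerprint* (SHF), and evaluates Jaccard's index directly on the arrays.

Its authors give reasons to hope for much shorter fingerprints. A KNN algorithm needs only the order of the similarities, and it may miss some neighbors. Tailoring the hash function to the dataset also helps in their experiments, and they ask whether hash learning can go further. Classical lower bounds on dimension reduction do not address this question, because they require all similarity values to be preserved.

In this paper, we prove a lower bound that grants all of these freedoms. We work with random datasets of $n$ users in which neighbors share a small fraction $\tau$ of their items, and we assume that $n$ exceeds a fixed power of $1/\tau$. Our contributions are the following.

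1. We show that a recall of $1/2+\beta$, for fixed $\beta>0$, requires $\Omega(\tau^{-2}\log n/\log(1/\tau))$ coordinates under each of four standard scores. The encoder is the same for all users. It may be any map into $\mathbb R^d$, selected by a model of $n^{1-\Omega(1)}$ bits after seeing the data. The bound persists if each user keeps $n^{1-\Omega(1)}$ candidates for exact re-ranking.
2. We derive the same bound for the KNN quality of [1], and show that SHFs meet it up to a factor $O(\log(1/\tau))$.
3. We construct real-valued fingerprints, for large item universes, showing that the bound fails at every recall below $1/2$.

These results are asymptotic, and the constants in our proof are far too weak to constrain practical sizes such as 1024 bits.

We review earlier work (Sec. 2), then state the problem and the lower bound (Sec. 3). We prove a geometric theorem (Sec. 4) and apply it to KNN graphs (Sec. 5). We then examine how tight the result is (Secs. 6 and 7) and conclude (Sec. 8).

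## 2 Related work

Random projections preserve all distances among $n$ points up to a factor $1\pm\varepsilon$ in $O(\varepsilon^{-2}\log n)$ dimensions [2]. Related upper bounds are known for preserving nearest neighbors [3] and for ranking sparse documents [4].

Most lower bounds concern *values*. Alon [5] proved that $\Omega(\varepsilon^{-2}\log n/\log(1/\varepsilon))$ dimensions may be needed to preserve all distances, when $\varepsilon$ is not too small. Larsen and Nelson [6] and Alon and Klartag [7] removed the denominator. Jayaram et al. [8] give strong bounds for approximating multi-vector similarities. Another line of work concerns *rankings* and asks for the dimension needed to represent every pattern in a family of relevance patterns exactly [9], [10]. In our setting, no value has to be preserved and almost half of the neighbors may be lost. We know of no earlier bound of order $\tau^{-2}$ for nonlinear real-valued encoders under such a weak requirement.

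A third line counts *information*. It includes lower bounds for summaries of set intersections [11] and for estimating correlations [12]. Phadke [13] states a bound of a shape similar to ours for binary codes, by a channel-capacity argument. Counting information cannot give our theorem: our coordinates are arbitrary reals, and the profiles themselves can fit in far fewer bits than the bound (Sec. 6.3).

Our datasets are a version of the planted pairs used in the light bulb problem [14] and in lower bounds for locality-sensitive hashing [15]. We use two known tools and reprove them in the form we need. Lemma 1 is an inequality of Shearer type [16], and such contraction inequalities also drive [12]. Lemma 3 adapts the tensor-power method of Welch [17] and Alon [5].

## 3 Problem, Intuition, and Approach

### 3.1 Notations and problem definition

An *encoder* is any map $\varphi$ from profiles to $\mathbb R^d$. Two fingerprints $u,v$ are compared by one of four *scores*:

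$$\langle u,v\rangle,\qquad \frac{\langle u,v\rangle}{|u|\,|v|},\qquad -|u-v|^2,\qquad \widehat J(u,v)=\frac{\langle u,v\rangle}{|u|^2+|v|^2-\langle u,v\rangle}.$$

For the second and fourth scores, fingerprints must be nonzero. On bit arrays, the third score ranks by Hamming distance and the fourth is GoldFinger's estimator.

Each user ranks the others by decreasing score, and its *list* is an initial segment of this ranking. To break ties, users draw independent uniform *priorities* in $[0,1]$, and the higher priority comes first. Lists of length $k$ form an approximate KNN graph. As in [1], its *quality* is the average true Jaccard index of its edges, divided by the same average for an exact KNN graph.

We write $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and operator norms. Mutual information is measured in nats.

### 3.2 Datasets

The items are the pairs in $[s]\times[q]$. A word $x\in X=[q]^s$ stands for the profile $\{(i,x_i):i\in[s]\}$. We write $\mu$ for the uniform distribution on $X$.

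The $n$ users form $n/(k+1)$ independent communities of size $k+1$. Each community draws a *core* $A$, which consists of a set $T\subseteq[s]$, containing each index independently with probability $\tau$, and a uniform word indexed by $T$. Each member copies the core on $T$ and fills its other positions independently and uniformly. Thus every profile has law $\mu$ and is independent of $T$.

Users are *mates* if they belong to the same community, and *strangers* otherwise. The *recall* is the fraction of ordered pairs of mates in which the second user is on the list of the first. When $s$ and $q$ are large enough, the mates are exactly the nearest neighbors (Corollary 1).

### 3.3 Intuition

Imagine centered fingerprints, scaled so that an inner product of $1$ suffices to enter a list. Strangers must almost never reach this value. A packing argument then bounds the squared norms by about $\sqrt{d/j}$, where $j\approx\log n/\log(1/\tau)$.

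Now blur a fingerprint with Gaussian noise of small constant variance. The result carries $O(\sqrt{d/j})$ nats about the profile, and only a fraction $\tau$ of them concerns the core. If $d\ll j/\tau^2$, conditioning on the core hardly changes the blurred fingerprint. This forces the inner products of most mates to be comparable to those of strangers.

The difficulty is that an arbitrary encoder has no single center or scale. It may place typical strangers just below the entry threshold and hide its signal in far smaller digits. We therefore have to find a region of the embedding in which the above picture is valid.

### 3.4 The lower bound

**Theorem 1.** *Fix $k\ge1$ and $\alpha,\beta\in(0,1)$. There are $c,C>0$ such that the following holds for all $s$ and $q$, whenever $0<\tau\le c$, $n\ge\tau^{-C}$ and*

$$d\le \frac{c\,\ln n}{\tau^2\ln(1/\tau)}.$$

*Let $\Phi$ be a family of at most $2^{n^{1-\alpha}}$ encoders into $\mathbb R^d$, fixed before the dataset is drawn. With probability at least $1-1/n$, every encoder in $\Phi$ has recall at most $1/2+\beta$ under each of the four scores, even with lists of length $\lfloor n^{1-\alpha}\rfloor$.*

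**Corollary 1.** *For suitable $c$ and $C$, suppose in addition that $s\ge C\tau^{-1}\ln n$ and $q\ge C/\tau$. With probability at least $1-2/n$, the exact KNN graph joins each user to its mates, and every encoder in $\Phi$ has quality at most $1/2+\beta$ under each score.*

## 4 Formal Analysis

Given an encoder $\varphi$ and a function $h:X\to\mathbb R$, we say that $x$ and $y$ are *linked* if

$$\langle\varphi(x),\varphi(y)\rangle>h(x)+h(y).$$

This section proves that, in low dimension, a relation of this form that is very rare among strangers is also rare among mates.

**Theorem 2.** *For every $\rho\in(0,1)$ there are $c_0>0$ and $j_0$ with the following property. Let $\tau\le c_0$, let $j\ge j_0$ be an integer, and let $d\le c_0j/\tau^2$. If two independent profiles are linked with probability at most $\tau^{2j+3}$, then two mates are linked with probability at most $\rho$.*

### 4.1 The effect of the core

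**Lemma 1.** *Let $x$ be a profile with core $A$, and let $Y$ be computed from $x$ and independent randomness. Then $I(A;Y)\le\tau I(x;Y)$.*

*Proof.* The coordinates of $x$ are independent. Hence, for $U\subseteq[i-1]$,

$$I(x_i;Y\mid x_U)=I(x_i;Y,x_U)\le I(x_i;Y\mid x_{<i}).$$

Since $A=(T,x_T)$ and $T$ is independent of $(x,Y)$, the chain rule gives

$$I(A;Y)=I(x_T;Y\mid T)\le\sum_i\Pr[i\in T]\,I(x_i;Y\mid x_{<i})=\tau I(x;Y).\qquad\square$$

For a map $w:X\to\mathbb R^d$, a measure $\nu$ on $X$ and a set $D\subseteq X$, put

$$\Sigma_\nu(D)=\sum_{x\in D}\nu(x)\,w(x)w(x)^{\mathsf T}.$$

**Lemma 2.** *Let $|w|^2\le\gamma$ on $X$, let $B,E\subseteq X$, and let $\eta>0$. One can declare some pairs $(a,x)$ good so that $(A,x)$ fails to be good with probability at most $\tau(\gamma/\eta+3)$, and the following holds. Let $\nu_a$ be the law of $x$ given $A=a$, restricted to good pairs and not renormalized. For every core $a$ and every $D\in\{B,E,X\}$,*

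$$\nu_a(D)\le16\mu(D),\qquad \|\Sigma_{\nu_a}(D)\|_F\le40\|\Sigma_\mu(D)\|_F+768\,\eta\,\mu(D).$$

*Proof.* Let $V=w(x)+\sqrt\eta\,N$, where $N$ is a standard Gaussian vector, and let $Y=(\mathbf 1_B(x),\mathbf 1_E(x),V)$. The relative entropy of $V$ given $x$, with respect to $\sqrt\eta\,N$, is $|w(x)|^2/(2\eta)$. Thus $I(x;Y)\le\ln4+\gamma/(2\eta)$.

Let $R_a$ be the density of $Y$ given $A=a$ with respect to the unconditional law of $Y$. The function $r\ln r-r+1$ is nonnegative, and it is at least $r$ when $r>8$. Integrating it at $r=R_a$ and averaging over $a$ gives

$$\Pr[R_A(Y)>8]\le I(A;Y).$$

Call $(a,x)$ good if $\Pr[R_a(Y)\le8\mid x]\ge1/2$. The probability of not being good is at most $2I(A;Y)$, which is at most $\tau(\gamma/\eta+3)$ by Lemma 1.

For every function $\psi\ge0$,

$$\sum_x\nu_a(x)\,\mathbb E\big[\psi(Y)\mathbf 1_{R_a(Y)\le8}\mid x\big]\le8\,\mathbb E\,\psi(Y).\tag{1}$$

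Membership of $x$ in $D$ is determined by $Y$. Taking $\psi=\mathbf 1_D$ proves the first inequality.

For the second, let $M$ be positive semidefinite with $\|M\|_F=1$. Put $t(x)=w(x)^{\mathsf T}Mw(x)$ and $Q=V^{\mathsf T}MV-\eta\operatorname{tr}M$. Given $x$, the variable $Q$ has mean $t$ and variance

$$4\eta|Mw|^2+2\eta^2\le4\eta t+2\eta^2\le(t/4+8\eta)^2.$$

Hence $\mathbb E[|Q|\mid x]\le5t/4+8\eta$. For good $(a,x)$ we also have

$$\mathbb E\big[|Q|\mathbf 1_{R_a(Y)\le8}\mid x\big]\ge t/2-\mathbb E\big[|Q-t|\mid x\big]\ge t/4-8\eta.$$

Apply (1) with $\psi=\mathbf 1_D|Q|$ and use $\nu_a(D)\le16\mu(D)$. This yields

$$\operatorname{tr}\big(M\Sigma_{\nu_a}(D)\big)\le40\operatorname{tr}\big(M\Sigma_\mu(D)\big)+768\,\eta\,\mu(D).$$

Maximizing over $M$ completes the proof. $\square$

### 4.2 A packing bound

**Lemma 3.** *Let $w,w'$ be independent copies of a random vector in $\mathbb R^d$ with $|w|^2\le\gamma$. Suppose that $\Pr[\langle w,w'\rangle>2]\le\gamma^{-(2j+1)}$ for an integer $j\ge2$, and put $\Sigma=\mathbb E\,ww^{\mathsf T}$. Then:*

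*(a) $\|\Sigma\|_F\le3$, and $\mathbb E\langle w,v\rangle^4\le9$ for every unit vector $v$;*

*(b) $\mathbb E|w|^2\le5\sqrt{d/j+1}$;*

*(c) $\|\Sigma\|_F^2\le15/\sqrt j+5\|\Sigma\|$.*

*Proof.* Let $Z=\langle w,w'\rangle$. For each $i$, we have $\mathbb EZ^i=|\mathbb E\,w^{\otimes i}|^2\ge0$. Using this for $i=2j+1$ gives

$$\mathbb E|Z|^{2j+1}\le2\,\mathbb E\max(Z,0)^{2j+1}\le2(2^{2j+1}+1)\le3^{2j+1}.$$

Therefore $\mathbb E|Z|^i\le3^i$ for all $i\le2j+1$. Part (a) follows from $\|\Sigma\|_F^2=\mathbb EZ^2$ and $\mathbb E\langle w,v\rangle^4\le|\mathbb E\,w^{\otimes4}|$.

Let $M\ne0$ be positive semidefinite, with eigenvalues $\lambda_1,\dots,\lambda_d$. Let $H$ be the squared Frobenius norm of $M^{\otimes j}$ restricted to symmetric tensors. It is the coefficient of $z^j$ in $\prod_i(1-z\lambda_i^2)^{-1}$. At $z=j/(\|M\|_F^2+j\|M\|^2)$, this product is at most

$$\exp\left(\frac{z\|M\|_F^2}{1-z\|M\|^2}\right)=e^j.$$

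Thus $H\le(e/z)^j$. The matrix $\mathbb E\,w^{\otimes j}(w^{\otimes j})^{\mathsf T}$ is supported on symmetric tensors and has Frobenius norm $(\mathbb EZ^{2j})^{1/2}\le3^j$. By the inequalities of Jensen and Cauchy–Schwarz,

$$(\operatorname{tr}M\Sigma)^j\le\mathbb E(w^{\mathsf T}Mw)^j\le3^j\sqrt H.$$

As $3\sqrt e<5$, we obtain

$$\operatorname{tr}M\Sigma\le5\sqrt{\|M\|_F^2/j+\|M\|^2}.$$

Taking the identity for $M$ gives (b). Taking $M=\Sigma$ and using (a) gives (c). $\square$

### 4.3 Choosing a center and a scale

We now fix the constants of Theorem 2. Let $\eta=10^{-7}\rho$ and $\xi=\eta^4$. Let $r$ be an integer with $(1-\xi)^r\le\eta$, and set

$$\zeta_i=\eta\xi^i,\qquad\zeta=\zeta_r,\qquad c_0=\eta^4\zeta^2/100,\qquad j_0=\lceil\eta^{-4}\rceil.$$

Assume the hypotheses of the theorem and put $\gamma=\eta^2\zeta/\tau$. Then

$$\tau\le\eta\zeta/6,\qquad 5\sqrt{d/j+1}<\gamma\le1/\tau.\tag{2}$$

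Call a map $w$ *admissible on $D\subseteq X$* if $\langle w(x),w(y)\rangle\le2$ for all unlinked $x,y\in D$. If $\mu(D)\ge\tau$, two independent uniform elements of $D$ are linked with probability at most $\tau^{2j+1}\le\gamma^{-(2j+1)}$. Lemma 3 then applies to any admissible map with $|w|^2\le\gamma$, evaluated at a uniform element of $D$.

**Lemma 4.** *If $w$ is admissible on $D$ and $|w|^2\ge\gamma$ on $D$, then $\mu(D)<\tau$.*

*Proof.* Shrink every vector to squared norm $\gamma$. The map remains admissible. If $\mu(D)\ge\tau$, Lemma 3(b) contradicts (2). $\square$

The next lemma finds the region announced in Section 3.3.

**Lemma 5.** *Let $S\subseteq X$ have $\mu(S)\ge\eta$. There are sets $B\subseteq S$ and $E\subseteq X$, and a map $w:X\to\mathbb R^d$ with $|w|^2\le\gamma$, such that:*

*(i) $\mu(B)\ge\zeta/2$ and $\mu(E)\le2\eta$;*

*(ii) $\|\Sigma_\mu(B)\|_F\le9\eta\,\mu(B)$ and $\|\Sigma_\mu(X)\|_F\le3$;*

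*(iii) if $x\in B$ and $y\in S\setminus E$ are linked, then $\langle w(x),w(y)\rangle>1/2$.*

*Proof.* Let $F(x,y)=\langle\varphi(x),\varphi(y)\rangle-h(x)-h(y)$. Since $X$ is finite, we can add a small positive constant to $h$ without changing the links. We may therefore assume that $F\le-\delta$ on unlinked pairs, for some $\delta>0$.

*Recentering.* For a center $z\in\mathbb R^d$ and a scale $L>0$, define

$$g_z(x)=h(x)-\langle\varphi(x),z\rangle+\frac{|z|^2}2,\qquad w_{z,L}(x)=\frac{\sqrt L\,(\varphi(x)-z)}{\max(g_z(x),L)}.$$

Expanding the inner product shows that

$$F(x,y)=\langle\varphi(x)-z,\varphi(y)-z\rangle-g_z(x)-g_z(y).\tag{3}$$

Each $w_{z,L}$ is admissible on $X$, because unlinked pairs satisfy

$$\langle w_{z,L}(x),w_{z,L}(y)\rangle\le\frac{L\,(g_z(x)+g_z(y))}{\max(g_z(x),L)\max(g_z(y),L)}\le2.$$

On the set $\{g_z\le\delta/4\}$, unlinked pairs have $\langle\varphi(x)-z,\varphi(y)-z\rangle<0$ by (3). Rescale the vectors $\varphi(x)-z$ to squared norm $\gamma$. A zero vector occurs in no unlinked pair of this set, so it can be replaced by any vector of that norm. Lemma 4 now gives

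$$\mu\{g_z\le\delta/4\}<\tau\quad\text{for every }z.\tag{4}$$

*Selecting the center.* For $0\le i\le r$, let

$$f_i=\inf\big\{G:\ \mu(S\cap\{g_z\le G\})\ge\zeta_i\text{ for some }z\big\}.$$

These numbers are finite, and they are positive by (4). We distinguish two cases.

- **Case 1.** Some $i<r$ has $f_{i+1}\ge(1-\xi)f_i$. Fix such an $i$ and put $G=L=(1+\xi)f_i$.
- **Case 2.** There is no such index, so $f_r<\eta f_0$. Put $i=r$, $L=f_0$ and $G=\eta L$.

In both cases $f_i<G\le L$. We can thus choose $z$ with $\mu(S\cap\{g_z\le G\})\ge\zeta_i$. Define

$$B=\{x\in S:\ 0<g_z(x)\le G,\ |w_{z,G}(x)|^2\le\gamma\},$$

$$E=\{y\in S:\ g_z(y)<L/2\}\ \cup\ \{y\in X:\ |w_{z,L}(y)|^2>\gamma\}.$$

Let $w$ equal $w_{z,L}$ wherever $|w_{z,L}|^2\le\gamma$, and zero elsewhere. This map is admissible on $X$. On $B$ it satisfies

$$w=(\varphi-z)/\sqrt L=\sqrt{G/L}\;w_{z,G}.$$

*Proof of (i).* By (4) and Lemma 4, $\mu(B)\ge\zeta_i-2\tau\ge\zeta_i/2\ge\tau$. We have $L/2<f_{i+1}$ in Case 1 and $L/2<f_0$ in Case 2. The first part of $E$ therefore has measure less than $\eta$. The second has measure less than $\tau$ by Lemma 4.

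*Proof of (iii).* For such a pair, (3) and $g_z(x)>0$ give

$$\langle w(x),w(y)\rangle=\frac{\langle\varphi(x)-z,\varphi(y)-z\rangle}{\max(g_z(y),L)}>\frac{g_z(y)}{\max(g_z(y),L)}\ge\frac12.$$

*Proof of (ii).* Lemma 3(a), applied on $X$, gives $\|\Sigma_\mu(X)\|_F\le3$. Let $\Sigma=\Sigma_\mu(B)/\mu(B)$. In Case 2, Lemma 3(a) applied to $w_{z,G}$ on $B$ gives $\|\Sigma\|_F\le3G/L=3\eta$.

In Case 1, take a unit vector $v$ and move the center to $z'=z+2\sqrt{\xi G}\,v$. Every $x\in B$ with $\langle w(x),v\rangle\ge2\sqrt\xi$ satisfies

$$g_{z'}(x)=g_z(x)-2\sqrt\xi\,G\,\langle w(x),v\rangle+2\xi G\le(1-2\xi)G<f_{i+1}.$$

These points have measure less than $\zeta_{i+1}\le2\xi\mu(B)$. The same holds for $-v$. A uniform element of $B$ thus has $|\langle w,v\rangle|\ge2\sqrt\xi$ with probability at most $4\xi$. By Cauchy–Schwarz and Lemma 3(a),

$$v^{\mathsf T}\Sigma v\le4\xi+\sqrt{9\cdot4\xi}\le10\eta^2.$$

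Lemma 3(c) now gives $\|\Sigma\|_F^2\le15\eta^2+50\eta^2<(9\eta)^2$. $\square$

### 4.4 Proof of Theorem 2

Let $x,y$ be mates with core $A$, and suppose that they are linked with probability greater than $\rho$. Start from $S=X$, and repeatedly delete any $x_0\in S$ for which

$$\Pr[y\in S,\ x\text{ and }y\text{ linked}\mid x=x_0]<\rho/4.$$

By symmetry, a deletion lowers the probability of a linked pair inside $S$ by at most $\rho\mu(x_0)/2$. The final set still contains a linked pair of mates with probability greater than $\rho/2$, so $\mu(S)\ge\eta$. Take $B$, $E$ and $w$ from Lemma 5. Since no element of $B$ can be deleted,

$$p:=\Pr[x\in B,\ y\in S,\ x\text{ and }y\text{ linked}]\ge\frac\rho4\,\mu(B).\tag{5}$$

Apply Lemma 2 to $B$, $E$ and $w$. Given $A$, the profiles $x$ and $y$ are independent. By Lemma 5(iii), the event in (5) implies one of three events.

First, $(A,x)$ or $(A,y)$ may fail to be good. By (2), this has probability at most

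$$2\tau(\gamma/\eta+3)\le3\eta\zeta\le6\eta\,\mu(B).$$

Second, both may be good, with $x\in B$ and $y\in E$. Given $A=a$, this has probability

$$\nu_a(B)\,\nu_a(E)\le512\,\eta\,\mu(B).$$

Third, both may be good, with $x\in B$ and $\langle w(x),w(y)\rangle>1/2$. Given $A=a$, Markov's inequality for the squared inner product bounds this probability by

$$4\operatorname{tr}\big(\Sigma_{\nu_a}(B)\Sigma_{\nu_a}(X)\big)\le4\,\|\Sigma_{\nu_a}(B)\|_F\,\|\Sigma_{\nu_a}(X)\|_F\le4\cdot1128\,\eta\,\mu(B)\cdot121.$$

Adding the three bounds gives $p<10^6\eta\,\mu(B)=\rho\,\mu(B)/10$, which contradicts (5). $\square$

## 5 Results for KNN Graphs

### 5.1 Recall

*Proof of Theorem 1.* Put $\rho=\beta/2$, $\varepsilon=n^{-\alpha/2}$ and $n'=n/(k+1)$. Fix an encoder and a score $\sigma$. The Dice coefficient $D=2\langle u,v\rangle/(|u|^2+|v|^2)$ satisfies $\widehat J=D/(2-D)$, so we may rank by $D$ instead of $\widehat J$. Cosine is the inner product of the normalized fingerprints. Three scores remain.

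For a profile $x$, let $\theta(x)$ be the smallest value taken by $\sigma(x,\cdot)$ for which $\mu\{y:\sigma(x,y)>\theta(x)\}\le\varepsilon$. By minimality,

$$\mu\{y:\sigma(x,y)\ge\theta(x)\}>\varepsilon.\tag{6}$$

Define links with the following function $h$.

| Score | $h(x)$ |
|---|---|
| Inner product | $\theta(x)/2$ |
| Negated squared distance | $\lvert\varphi(x)\rvert^2/2+\theta(x)/4$ |
| Dice coefficient | $\theta(x)\lvert\varphi(x)\rvert^2/2$ |

In each case, $x$ and $y$ are linked exactly when $\sigma(x,y)$ exceeds a certain weighted average of $\theta(x)$ and $\theta(y)$. Independent profiles are therefore linked with probability at most $2\varepsilon$. Unlinked profiles satisfy $\sigma(x,y)\le\max(\theta(x),\theta(y))$.

Let $j=\lfloor\alpha\ln n/(8\ln(1/\tau))\rfloor$. For $C$ large and $c$ small, we have $j\ge j_0$, $\tau\le c_0$, $d\le c_0j/\tau^2$ and

$$\tau^{2j+3}\ge\tau^{3j}\ge n^{-3\alpha/8}\ge2\varepsilon.$$

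By Theorem 2, mates are linked with probability at most $\rho$.

Call a pair of mates *marked* if it is linked or if one of its users has priority above $1-\rho$. A pair is marked with probability at most $3\rho$. By Hoeffding's inequality over the communities, at most a fraction $4\rho$ of the pairs are marked, except with probability $\exp(-2\rho^2n')$.

Next, fix a user with profile $x$ and select one user from each other community. By (6), each selected user independently has score at least $\theta(x)$ and priority above $1-\rho$ with probability at least $\rho\varepsilon$. By a Chernoff bound, at least $\rho\varepsilon n'/4>n^{1-\alpha}$ of them do, except with probability $\exp(-\rho\varepsilon n'/16)$.

Both failure probabilities are $\exp(-\Omega(n^{1-\alpha/2}))$. With probability at least $1-1/n$, both conclusions therefore hold for all users, all scores and all encoders in $\Phi$.

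Consider an unmarked pair of mates, named so that $\sigma(x,y)\le\theta(x)$. More than $n^{1-\alpha}$ strangers precede the second user in the ranking of the first. The pair thus supplies at most one of its two directed edges, and the recall is at most $1/2+2\rho=1/2+\beta$. $\square$

### 5.2 Quality

*Proof of Corollary 1.* Apply Theorem 1 with $\beta'=\beta/10$, and take $c\le\beta'$. The number $o$ of items shared by two users is binomial with $s$ trials. Its success probability is $\tau+(1-\tau)/q$ for mates and $1/q$ for strangers. For $C$ large, Chernoff bounds show that with probability at least $1-1/n$, all mates have $|o-\tau s|\le\beta'\tau s$ and all strangers have $o\le\beta'\tau s$.

The Jaccard index $o/(2s-o)$ increases with $o$, so the mates are the nearest neighbors. It also lies between $o/(2s)$ and $o/(2s(1-\beta'))$. The quality is therefore at most

$$\frac{(1/2+\beta')(1+\beta')+\beta'}{(1-\beta')^2}\le\frac12+\beta.\qquad\square$$

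## 6 Sensitivity Analysis

### 6.1 Impact of the fingerprint size

The collision analysis of [1] shows that SHFs come within a factor $O(\log(1/\tau))$ of Theorem 1.

**Theorem 3.** *Let $s_0=\lceil200\tau^{-1}\ln n\rceil$, and suppose that $s\ge s_0$ and $q\ge100/\tau$. There is a random SHF of $O(\tau^{-2}\log n)$ bits, independent of the dataset, for which the $k$ best users under $\widehat J$ are exactly each user's mates, with probability at least $1-1/n$.*

*Proof.* Hash the items of the first $s_0$ positions independently and uniformly into $b=\lceil400s_0/\tau\rceil$ bits. Send all other items, if any, to one additional bit. Put $t=\tau s_0$.

Consider two profiles restricted to the first $s_0$ positions. Let $o$ be their overlap, and let $\kappa$ be the size of their union minus the size of its hashed image. As in [1, Eq. (9)], their images share between $o-\kappa$ and $o+\kappa$ bits.

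The variable $\kappa$ is dominated by a binomial of mean $4s_0^2/b\le t/100$. For strangers, $o$ is binomial with mean at most $t/100$. Each exceeds $t/16$ with probability at most $2^{-t/16}$. For mates, $o<3t/4$ with probability at most $e^{-t/32}$. With probability at least $1-1/n$, none of these events occurs for any pair. Then

$$\widehat J\ge\frac{11t/16}{2s_0+1}>\frac\tau4\quad\text{for mates},\qquad \widehat J\le\frac{t/8+1}{2s_0-t/8}<\frac\tau4\quad\text{for strangers}.\qquad\square$$

When $s=s_0$, this is GoldFinger with its ordinary uniform hash function.

### 6.2 The hash function

Take $s=\lceil C\tau^{-1}\ln n\rceil$ and $q=\lceil C/\tau\rceil$, so that there are $m=sq=O(\tau^{-2}\log n)$ items. There are only $2^{md}$ ways to assign a subset of $d$ bits to each item. For $d$ as in Theorem 1 and $C$ large, we have $md\le\sqrt n$.

The theorem with $\alpha=1/2$ therefore covers all these assignments at once. In particular, it covers the AdaptHash heuristic of [1], Bloom filters with any number of hash functions, and the best hash table in hindsight. Some limit on the model is necessary, since an encoder that has memorized the dataset can simply output a code for the community.

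### 6.3 Impact of the score

With the same parameters, a profile can be stored exactly in

$$s\lceil\log_2q\rceil=O(\tau^{-1}\log n\log(1/\tau))$$

bits. A fingerprint of quality above $1/2+\beta$ must therefore be longer than the profile it represents, by a factor $\Omega(\tau^{-1}/\log^2(1/\tau))$. The quadratic dependence on $1/\tau$ is the cost of comparing fingerprints directly by one of the four scores. Sketches that test blocks of bits for equality, such as $b$-bit minwise hashing with several bits per sample [18], are not subject to the bound.

## 7 Going Beyond

The proof of Theorem 1 shows that few mates can list *each other*, which is why it stops at recall $1/2$. We now show that the theorem is false below this threshold.

**Theorem 4.** *Fix $k\ge1$ and $\beta\in(0,1/2)$. There is $C$ such that the following holds when $\tau\le\beta/8$, $n\ge\tau^{-C}$, $s\ge C\tau^{-1}\ln n$ and $q\ge n^4$. Some encoder into $\mathbb R^d$, with $d\le C\tau^{-2}$ and independent of the dataset, has expected recall at least $1/2-\beta$ under the inner product, with lists of length $k$.*

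*Proof.* Let $\ell=\lceil\tau^{-1}\ln(4/\beta)\rceil$, $p=\lceil4\ell/\beta\rceil$ and $K=\lceil4/\beta\rceil$. Consider the symmetric function

$$H(x,y)=\sum_{i\le\ell}\mathbf 1[x_i\equiv y_i\ (\mathrm{mod}\ p)]\,\big(1-(x_i-y_i)^2\big).$$

Each position and residue contributes a term of rank at most three. Hence $H(x,y)=\langle u(x),v(y)\rangle$ for some maps $u,v$ into $\mathbb R^{3\ell p}$.

Give each profile a *level* in $[K]$, namely the residue of $x_{\ell+1}$ modulo $K$. Let $\Gamma$ be the $K\times K$ matrix with $\Gamma_{ii}=25^i$ and $\Gamma_{ii'}=2\cdot25^{\min(i,i')}$ for $i\ne i'$. Dividing row and column $i$ by $5^i$, for each $i$, makes it diagonally dominant. It is thus the Gram matrix of some vectors $z_1,\dots,z_K\in\mathbb R^K$.

The fingerprint of a profile $x$ of level $i$ starts with $z_i$. It then has one block for each pair of distinct levels. This block holds $\sqrt\delta\,u(x)$ if $i$ is the lower level of the pair, $\sqrt\delta\,v(x)$ if $i$ is the higher, and zero otherwise. Choose $\delta>0$ so small that the blocks together contribute less than $1$ in absolute value to any score. The dimension is at most $K+3K^2\ell p=O(\tau^{-2})$.

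A user of level $i$ gives the score $2\cdot25^i+\delta H(x,y)$ to every user of higher level, and less than $2\cdot25^i$ to all others. Except with probability $n^2\ell/q\le1/n$, no two strangers agree in any of the first $\ell$ positions. In that case $H\le0$ for all strangers. A mate of higher level with $H\ge1$ then outranks every stranger and is on the list.

A pair of mates fails to supply such an edge only in one of the following cases.

- The core misses the first $\ell$ positions, which has probability at most $\beta/4$.
- One of these positions holds distinct congruent values, which has probability at most $\ell/p\le\beta/4$.
- The levels coincide, which has probability at most $\tau+1/K+1/q\le\beta/2$.

The expected recall is at least $(1-\beta)/2-1/n\ge1/2-\beta$. $\square$

## 8 Conclusion

On random datasets with weakly similar neighbors and sufficiently many users, GoldFinger's fingerprints are within a factor $O(\log(1/\tau))$ of the shortest possible, for every constant recall or quality above $1/2$. This holds against all encoders with models of $n^{1-\Omega(1)}$ bits under the four scores considered. For real vectors under the inner product and large item universes, the dependence on $n$ appears exactly at recall $1/2$.

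We leave two questions open. The first is whether the factor $\log(1/\tau)$, which enters through the packing bound, can be removed. The second is how short fingerprints can be below recall $1/2$, especially bit arrays, to which the high-precision construction of Section 7 does not apply.
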